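\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\bra}{\langle}
\newcommand{\ket}{\rangle}
\renewcommand{\refname}{}
\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\leftline{\bf Sharp Limits on Spike Statistics}
\leftline{\bf for an Integrator Neuron in Reversible Noise}
\bigskip\bigskip
\hrule
\bigskip\bigskip

\noindent We ask how fast the noise driving a neuron can be, given the
distribution of its interspike intervals. The neuron is the frequency
integrator of Brenner {\it et al.}, with a constant stimulus and any bounded,
nonnegative $f/I$ curve. The noise is any function of a stationary Markov
process with detailed balance and a finite relaxation time. We prove that, at
fixed rate, interval variance and relaxation time, the generating function of
the intervals is extremal for on--off telegraph noise. This gives a sharp lower
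bound on the relaxation time from the first three moments of the intervals.
We also find all limits of the spike train as the relaxation time vanishes at
bounded Fano factor. They are labeled by a probability distribution, no two
have the same autocorrelation function, and none has the universal interval
law proposed for this model.

\bigskip\bigskip

A neuron exposed to a steady stimulus fires at irregular intervals, and the
histogram of those intervals is often the only record of the noise responsible
\cite{spikes}. Its width is read as a measure of the strength of the noise. The
time scale of the noise is expected to drop out once it is shorter than a
typical interval. Brenner, Agam, Bialek and de Ruyter van Steveninck
\cite{B98,B02} made this expectation concrete for a neuron that integrates its
instantaneous frequency. Treating the integral as Gaussian, they obtained a
one--parameter family of spike statistics that fits recordings from the fly.
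Can the noise behind such a histogram really be arbitrarily fast? Here we show
that in this model it cannot, if the noise obeys detailed balance. The shape of
the histogram sets a minimum for the relaxation time of the noise, whatever
the $f/I$ curve may be.

Interval statistics of integrators are known exactly for two--state noise
\cite{dich}. For weak noise they are known perturbatively, and the skewness has
been used to tell fast noise from slow \cite{weak}. Bounds valid for whole
classes of Markov processes exist for time integrals \cite{bern}, and for
counting observables and their passage times \cite{count}. These bounds contain
the long--time variance, or an upper estimate of it, and so they leave the
skewness of a single interval free. The inequality proved below contains the
observed variance of the interval, holds at any noise strength, and is attained.

In the model of Ref.~\cite{B98}, a stimulus $s$ and a noise $n$ set the
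frequency $f(s+n)$. We hold $s$ constant and measure time $\tau$ in units of
the mean interval $1/r$, where $r=\bra f(s+n)\ket$. We suppose that $n$ is a
function of a stationary Markov process $Z(\tau)$ with measurable paths. Then
$f(s+n)/r=F(Z)$, with $\bra F\ket=1$. We assume only that $F$ is bounded,
nonnegative and not constant. The phase and the spike count are
\begin{equation}
X(\tau)=\int_0^\tau F(Z(u))\,du,\qquad
N(\tau)=\lfloor\varphi+X(\tau)\rfloor .
\label{model}
\end{equation}
The initial phase $\varphi$ is uniform on $(0,1)$ and independent of $Z$, which
makes the spike train stationary.

Detailed balance means that the transition operators of $Z$ are $e^{-\tau H}$,
with $H\geq0$ self--adjoint for the scalar product
$(\psi,\chi)=\bra\psi(Z)\chi(Z)\ket$. The relaxation time $\xi$ is defined by
letting $1/\xi$ be the bottom of the spectrum of $H$ on functions of zero mean,
and we assume $\xi<\infty$. It is the slowest time scale of $Z$, and can exceed
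the integrated correlation time. Examples are Ornstein--Uhlenbeck noise, finite
sums of independent such noises, and the current through finitely many channels
gating in equilibrium. The long--time Fano factor of the spike count is
\begin{equation}
\gamma=2\int_0^\infty (F-1,e^{-\tau H}(F-1))\,d\tau<\infty .
\label{gamma}
\end{equation}

Let $T$ be the interval between neighboring spikes, so that $\bra T\ket=1$. Let
$v$ be its variance, the squared coefficient of variation, and put
$\theta=\xi+v/2$. Our main result is that, {\em under the assumptions above,
$0<v\leq\gamma$ and
\begin{equation}
\begin{aligned}
\ln\bra e^{q(T-1)}\ket&\leq\frac{vq^2}{2(1-q\theta)}
&&\mbox{for }0<q<1/\theta,\\
\ln\bra e^{q(T-1)}\ket&\geq\frac{vq^2}{2(1-q\theta)}
&&\mbox{for }q<0 .
\end{aligned}
\label{main}
\end{equation}
Equality holds at one such $q$, and then at all of them, if and only if
$F(Z(\tau))$ is a two--state Markov chain with relaxation time $\xi$ and with
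zero as one of its values.}

Such a telegraph signal exists for every pair $v,\xi>0$. Let it switch on at
rate $1/\theta$ and off at rate $1/\xi-1/\theta$, and let its height be $1/p$,
where $p=\xi/\theta$. An interval consists of a time $p$ in the on state and a
Poisson number of pauses. The mean number of pauses is $(1-p)/\theta$, and each
is exponential with mean $\theta$. Hence
$\ln\bra e^{qT}\ket=qp+(1-p)q/(1-q\theta)$, which gives variance $v$ and
equality in Eq.~(\ref{main}).

Equation (\ref{main}) can be read as a bound on $\xi$. Let $\kappa_3$ be the
third cumulant of $T$, and define the time constant of its tail by
$1/\tau_\infty=\sup\{q:\bra e^{qT}\ket<\infty\}$. The two sides of
Eq.~(\ref{main}) agree through order $q^2$. Comparing the terms of order $q^3$,
and the ranges in which the two sides are finite, we get
\begin{equation}
\xi\geq\frac{\kappa_3}{3v}-\frac v2,\qquad\qquad
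\xi\geq\tau_\infty-\frac v2 .
\label{xi}
\end{equation}
Whenever the first bound is positive, a telegraph signal attains it. It is then
exactly the least relaxation time compatible with the first three moments. The
second bound is a close relative of an inequality of Aldous and Brown for
hitting times \cite{AB}. It shows, for example, that exponential intervals
require a relaxation time of at least half the mean interval.

The universal interval density of Ref.~\cite{B98} is the Birnbaum--Saunders law
\cite{BS},
\begin{equation}
P(\tau)=\frac{1+1/\tau}{\sqrt{8\pi\gamma_0\tau}}\,
e^{-(\tau-1)^2/2\gamma_0\tau},
\label{univ}
\end{equation}
where we write $\gamma_0>0$ for its parameter. Its first three cumulants are
$1+\gamma_0/2$, $\gamma_0+5\gamma_0^2/4$ and $3\gamma_0^2+11\gamma_0^3/2$, and
its tail has time constant $2\gamma_0$. After rescaling to unit mean, the first
bound in Eq.~(\ref{xi}) is positive for every $\gamma_0$, and equals
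$\gamma_0/2+O(\gamma_0^2)$ for small $\gamma_0$. The second becomes
\begin{equation}
\xi\geq\frac{3\gamma_0(4+\gamma_0)}{2(2+\gamma_0)^2}.
\label{xiuniv}
\end{equation}
At the value $\gamma_0=0.1$ fitted to the fly neuron H1, matching three moments
requires $\xi\geq0.049$, and matching the whole law requires $\xi\geq0.139$. At
$\gamma_0=1$ the whole law requires $\xi\geq5/6$. These bounds leave room for
Eq.~(\ref{univ}) as an approximation at small $\gamma_0$, but they exclude it
at $\gamma_0$ of order one if the noise is reversible and fast.

We now prove Eq.~(\ref{main}). The probability of no spike in $(0,\tau]$ is
$\bra(1-X(\tau))_+\ket$, and for a stationary train of unit rate it also equals
$\bra(T-\tau)_+\ket$ \cite{DV}. Thus, if we define
\[
W_q(x)=\int_0^\infty e^{q\tau}\bra(x-X(\tau))_+\ket\,d\tau ,
\]
then
\begin{equation}
\bra e^{qT}\ket=1+q+q^2W_q(1),\qquad \bra T^2\ket=2W_0(1).
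\label{palm}
\end{equation}
A hat will denote the Laplace transform in $x$, with variable $\lambda>0$. Let
$\Pi$ be the projection on constants and $Q=1-\Pi$. For $q<1/\xi$ put
\[
K=H-qQ+\lambda F,\qquad g_q(\lambda)=(1,K^{-1}1).
\]
The operator $K$ is bounded below by a positive constant. Indeed, if
$(\psi,K\psi)\to0$ along unit vectors, then $Q\psi\to0$, so
$\bra F\psi^2\ket\to1$, a contradiction. When $qg_q<1$, the rank one
perturbation $K-q\Pi=H+\lambda F-q$ is also bounded below by a positive
constant. The Feynman--Kac formula,
$\bra e^{-\lambda X(\tau)}\ket=(1,e^{-\tau(H+\lambda F)}1)$, then gives
\begin{equation}
\lambda^2\hat W_q=(1,(K-q\Pi)^{-1}1)=\frac{g_q}{1-qg_q}
\qquad\quad(qg_q<1).
\label{W}
\end{equation}

To compute $g_q$, write $K^{-1}1=g_q+\eta$ with $\bra\eta\ket=0$. Averaging the
equation $K(g_q+\eta)=1$ gives $g_q=1/\lambda-\bra F\eta\ket$, and the equation
becomes
\[
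(H-q)\eta+\lambda B\eta=1-F,\qquad B\psi\equiv F(\psi-\bra F\psi\ket).
\]
Since $F\geq0$ and $\bra F\ket=1$, the form
$(\psi,B\psi)=\bra F\psi^2\ket-\bra F\psi\ket^2$ is a variance, so $B\geq0$.
Let $S$ equal $(H-q)^{-1}$ on functions of zero mean and zero on constants. It
is nonnegative, with norm $\xi/(1-q\xi)$. In terms of
$A=S^{1/2}BS^{1/2}\geq0$ and $w=S^{1/2}F$, the solution is
\begin{equation}
\eta=-S^{1/2}(1+\lambda A)^{-1}w,\qquad
g_q(\lambda)=\frac1\lambda+\int\frac{\mu_q(da)}{1+\lambda a},
\label{spec}
\end{equation}
where $\mu_q$ is the spectral measure of $A$ in the vector $w$. Define
\[
e_x(a)=1-e^{-x/a},\qquad o_q(x)=\int e_x(a)\,\mu_q(da),\qquad
c(q)=\int_0^1o_q(x)\,dx ,
\]
with $e_x(0)=1$. The transform of $e_x(a)$ is $1/[\lambda(1+\lambda a)]$. Thus
$o_q$ is nondecreasing, and $g_q$ is the Laplace transform of the positive
measure with distribution function $U(x)=x+o_q(x)$. At $q=0$,
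Eqs.~(\ref{palm}) and (\ref{W}) give $c(0)=v/2$. The total mass of $\mu_0$ is
$(F,SF)=\gamma/2>0$, so $0<v\leq\gamma$.

The relaxation time controls the dependence of $c$ on $q$. Differentiating
$K^{-1}$ gives $\partial_qg_q=\|\eta\|^2$. By Eq.~(\ref{spec}),
$-\eta/\lambda$ is the transform of the vector $y(x)=S^{1/2}e_x(A)w$, so
$\|\eta\|^2/\lambda^2$ is the transform of $\int_0^x(y(u),y(x-u))\,du$. This
convolution is continuous in $x$ and $q$. We may therefore integrate over $q$,
invert the transform and set $x=1$, which yields
\begin{equation}
\begin{aligned}
c'(q)&=\int_0^1(y(x),y(1-x))\,dx\;\leq\;\int_0^1\|y(x)\|^2dx\\
&\leq\|S\|\int_0^1dx\int e_x(a)^2\mu_q(da)\;\leq\;\frac{\xi}{1-q\xi}\,c(q).
\end{aligned}
\label{deriv}
\end{equation}
Hence $(1-q\xi)c(q)$ is nonincreasing:
\begin{equation}
c(q)\leq\frac{v/2}{1-q\xi}\quad(0<q<1/\xi),\qquad
c(q)\geq\frac{v/2}{1-q\xi}\quad(q<0).
\label{c}
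\end{equation}
The quantity $q/(1-qc)$ is strictly increasing in $c$ as long as $qc<1$. At the
value of $c$ on the right of Eq.~(\ref{c}), it equals
$q+vq^2/[2(1-q\theta)]$. It remains to show that $\ln\bra e^{qT}\ket$ is at
most $q/(1-qc(q))$ for $0<q<1/\theta$, and at least this for $q<0$.

Consider first $0<q<1/\theta$, and write $c=c(q)$. Equation (\ref{c}) gives
$qc<1$. As $\lambda\to\infty$ we have $g_q\to\mu_q(\{0\})\leq c$, so for large
$\lambda$ Eq.~(\ref{W}) can be expanded in a geometric series. Inverting it,
\[
W_q(1)=\sum_{j\geq1}q^{j-1}\int_0^1U^{*j}(x)\,dx ,
\]
where the star denotes convolution of the underlying measures. If $D$ is the
distribution function of any positive measure on $[0,\infty)$, then
\[
\int_0^1(U*D)(x)\,dx=\int_0^1U(x)D(1-x)\,dx\leq\int_0^1(x+c)D(1-x)\,dx .
\]
This is Chebyshev's integral inequality, since $o_q(x)$ is nondecreasing and
$D(1-x)$ is nonincreasing. We can thus replace the factors $U$ by $x+c$, one at
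a time, without decreasing any term of the series. The replacement turns $g_q$
into $1/\lambda+c$, for which Eq.~(\ref{W}) inverts to
$[e^{qx/(1-qc)}-1-qx]/q^2$. By Eq.~(\ref{palm}),
$\bra e^{qT}\ket\leq e^{q/(1-qc)}$, as required.

For $q<0$, Eq.~(\ref{W}) holds at all $\lambda>0$. Put
$\alpha(x)=1+qx+q^2W_q(x)$, so that $\alpha(0)=1$ and
$\alpha(1)=\bra e^{qT}\ket\equiv e^{-k}$ with $k>0$. Then
\[
\hat\alpha=\frac1{\lambda+1/\beta},\qquad
\beta(\lambda)=\frac1{|q|}+\int\frac{\mu_q(da)}{1+\lambda a}.
\]
Since $\beta$ is a Stieltjes function, so are $1+1/(\lambda\beta)$ and, in
turn, $\hat\alpha$ \cite{stieltjes}. As $\hat\alpha$ vanishes at infinity,
$\alpha$ is a positive mixture of exponentials, and $\ln\alpha$ is convex. Thus
$d(x)=e^{-kx}-\alpha(x)$ is nonnegative on $[0,1]$. Direct substitution gives
\[
\frac{1-k\beta}{\lambda^2}
=\Big(1+\frac k\lambda\Big)\Big(\beta+\frac1\lambda\Big)\hat d .
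\]
The left side is the transform of $x-k\int_0^x(o_q(u)+1/|q|)\,du$. The right
side is the transform of $d$ convolved with a positive measure on
$[0,\infty)$. Both functions are continuous, and the second is nonnegative at
$x=1$. Hence $k(c(q)+1/|q|)\leq1$, that is, $-k\geq q/(1-qc(q))$. This proves
Eq.~(\ref{main}). The case of equality is settled in note \cite{equal}.

Suppose now that the noise is made faster and faster, with the $f/I$ curve free
to change along with it. What becomes of the spike train? For a probability
distribution $\sigma$ on $[0,\infty)$ with finite mean, let $X_\sigma$ be the
process with independent increments defined by
\begin{equation}
\bra e^{-\lambda X_\sigma(\tau)}\ket=e^{-\tau\Psi(\lambda)},\qquad
\Psi(\lambda)=\int\frac{\lambda\,\sigma(db)}{1+\lambda b}.
\label{psi}
\end{equation}
This phase drifts at speed $\sigma(\{0\})$ and receives, at rate
$\sigma(db)/b$, exponentially distributed kicks of mean size $b$
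\cite{krein}. The spike count is $N_\sigma=\lfloor\varphi+X_\sigma\rfloor$, so
a large kick releases several spikes at once. Its Fano factor is
$\gamma_\sigma=2\int b\,\sigma(db)$. With convergence understood as that of the
joint distributions of counts, the answer has three parts.

{\em (i) Every sequence of models satisfying our assumptions, with $\xi\to0$
and $\gamma$ bounded, has a subsequence converging to some $N_\sigma$. Along
this subsequence $\liminf\gamma\geq\gamma_\sigma$} \cite{limit}.

{\em (ii) Every $N_\sigma$ is the limit of such a sequence, with
$\gamma\to\gamma_\sigma$} \cite{star}.

{\em (iii) Different distributions $\sigma$ give different autocorrelation
functions on $\tau>0$} \cite{unique}.

The last statement rests on a formula for the number variance. Given a phase
with fractional part $u$, the variance of the count is $u(1-u)$. Expanding this
in a Fourier series, we find
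\begin{equation}
\bra\delta N_\sigma^2(\tau)\ket=\gamma_\sigma\tau+
\sum_{m\geq1}\frac{1-{\rm Re}\,e^{-\tau\Psi(2\pi im)}}{\pi^2m^2}.
\label{var}
\end{equation}
The universal number variance of Ref.~\cite{B02} results if $\Psi$ is truncated
to $\lambda-\gamma_\sigma\lambda^2/2$. The exact expression retains the whole
of $\sigma$. At a fixed positive Fano factor there is therefore an
infinite--dimensional family of limiting autocorrelation functions.

All these limits obey a common constraint. Along a sequence as in (ii), the
functions $\bra(T-\tau)_+\ket$ converge, and so do the interval distributions.
Equation (\ref{main}) bounds an exponential moment uniformly, so the moments
converge too. By Eq.~(\ref{xi}), every limit has $\kappa_3\leq3v^2/2$, which
Eq.~(\ref{univ}) violates for every $\gamma_0$. For comparison, gamma intervals
have $\kappa_3=2v^2$, and the random walk model \cite{GM} has $\kappa_3=3v^2$.

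In conclusion, for a frequency integrator in reversible Markov noise the
interval histogram limits how fast the noise can be, and a telegraph signal is
the extreme case. The bound needs no knowledge of the $f/I$ curve or of the
distribution of the noise. It does need more than a short memory
\cite{irrev}. If the relaxation time is known independently and a stationary
recording violates Eq.~(\ref{xi}), then either the cell is not an integrator or
its noise is not of this reversible kind. We have not determined whether any
reversible noise reproduces Eq.~(\ref{univ}) exactly, so Eq.~(\ref{xiuniv}) is
only a necessary condition for that law.

\begin{thebibliography}{99}
\bibitem{equal} Equality in Eq.~(\ref{main}) at some $q\neq0$ forces equality
in Eq.~(\ref{c}). The monotone function $(1-q\xi)c(q)$ is then constant between
$0$ and that $q$, so every inequality in Eq.~(\ref{deriv}) is an equality at
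$q=0$. The last one forces $\mu_0$ to be concentrated at $a=0$, that is,
$Aw=0$. The one before it then gives $Sw=\xi w$, and hence
$S(F-1)=\xi(F-1)$. Now $0=(w,Aw)=\xi^2(F,BF)$, so $F$ is constant on the set
where it is positive. Finally, $e^{-\tau H}F=1+e^{-\tau/\xi}(F-1)$ depends on
the state only through $F$. The two--valued process $F(Z(\tau))$ is therefore
Markov, with relaxation time $\xi$. The converse was computed in the text.
\bibitem{limit} Take $q=0$ in Eq.~(\ref{spec}). The measures $\mu_0$ have
bounded mass $\gamma/2$, so along a subsequence they converge vaguely on
$[0,\infty)$ to a measure $\mu$ of mass at most $\liminf\gamma/2$. Then
$g_0(\lambda)\to g(\lambda)=1/\lambda+\int\mu(da)/(1+\lambda a)$. By
\cite{stieltjes}, $1/(\lambda g)$ is a Stieltjes function, and it tends to $1$
as $\lambda\to0$. Thus $1/g$ has the form $\Psi$ of Eq.~(\ref{psi}). Comparing
slopes of $1/(\lambda g)$ at $\lambda=0$ shows that the mean of $\sigma$ is the
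mass of $\mu$.

Let $G=(H+\lambda F)^{-1}$. We have $\Pi G\Pi=g_0\Pi$ and
$\|QG\Pi\|=\|\eta\|\leq\sqrt{\xi\gamma/2}$. If $\chi$ has zero mean and
$\psi=G\chi$, then $\|Q\psi\|^2/\xi\leq(\psi,\chi)\leq\|Q\psi\|\,\|\chi\|$, so
$\|QGQ\|\leq\xi$. Hence $\|G-g\Pi\|\to0$. The function $z\mapsto e^{-\tau/z}$,
set to zero at $z=0$, is continuous on $[0,\infty)$ for $\tau>0$.
Approximating it by polynomials on a bounded interval containing the spectra,
we obtain
\[
\big\|e^{-\tau(H+\lambda F)}-e^{-\tau\Psi(\lambda)}\Pi\big\|\to0 .
\]
By the Feynman--Kac formula, the joint Laplace transform of successive
increments of $X$ is the matrix element, between constants, of a product of
such operators. It therefore converges to that of $X_\sigma$. The counts
converge as well, because at each fixed time $\varphi+X_\sigma(\tau)$ is almost
surely not an integer.
\bibitem{star} Approximate $\sigma$, weakly and with convergence of the mean,
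by distributions with weights $\sigma_i$ at finitely many points $b_i>0$. Let
$Z$ jump from a rest state $0$ to state $i$ at rate $\sigma_i/b_i$, and back at
rate $M$. This chain obeys detailed balance, with stationary weights
$\pi_i=\pi_0\sigma_i/(Mb_i)$. The nonzero eigenvalues of $H$ are among $M$ and
$M+\sum_i\sigma_i/b_i$, so $\xi\leq1/M$. Take $F(0)=0$ and $F(i)=Mb_i/\pi_0$,
so that $\bra F\ket=1$. The function $h=(H+\lambda F)^{-1}1$ satisfies
\[
h_i=\frac{h_0+1/M}{1+\lambda b_i/\pi_0},\qquad \lambda\sum_i\sigma_ih_i=1 .
\]
Let $M\to\infty$ along the approximation, so quickly that $\pi_0\to1$. Then
$h_0$ and $g_0=\bra h\ket$ tend to $1/\Psi(\lambda)$. Also
$\gamma\leq2\xi\bra F^2\ket\leq2\sum_i\sigma_ib_i/\pi_0$, so
$\limsup\gamma\leq\gamma_\sigma$. The argument of \cite{limit} now gives
convergence to $N_\sigma$ and $\liminf\gamma\geq\gamma_\sigma$.
\bibitem{unique} On $\tau>0$ the autocorrelation function, which may contain
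delta functions, is $R=1+\frac12\partial_\tau^2\bra\delta N^2\ket$. The sum in
Eq.~(\ref{var}) is bounded and continuous, and vanishes at $\tau=0$, so $R$
determines it. This sum is periodic when $\sigma$ is concentrated at zero.
Otherwise
\[
{\rm Re}\,\Psi(i\omega)=\int\frac{\omega^2b\,\sigma(db)}{1+\omega^2b^2},\qquad
{\rm Im}\,\Psi(i\omega)=\int\frac{\omega\,\sigma(db)}{1+\omega^2b^2}
\]
are both positive for $\omega>0$, and the first is strictly increasing. The sum
then tends to $1/6$, and the term $m=1$ is its most slowly damped oscillation.
Its decay rate and frequency give $\Psi(2\pi i)$. Subtracting this term and
repeating, we recover every $\Psi(2\pi im)$.

Suppose that $\sigma$ and $\sigma'$ share these values. The function
$\int(\sigma-\sigma')(db)/(1+z^{3/2}b)$ is bounded and analytic for
${\rm Re}\,z>0$, and vanishes at $z_m=(2\pi m)^{2/3}e^{i\pi/3}$. Since
$\sum_m{\rm Re}(1/z_m)=\infty$, these zeros violate the Blaschke condition, and
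the function is identically zero. Uniqueness of the Stieltjes representation
gives $\sigma=\sigma'$.
\bibitem{irrev} Divide time into slots of length $\epsilon<1$, with a uniform
random offset. Independently in each slot, let $F=1/\epsilon$ with probability
$\epsilon$, and $F=0$ otherwise. This noise has memory $\epsilon$. The
intervals are $\epsilon$ times geometric variables, so $v\to1$ and
$\kappa_3\to2$ as $\epsilon\to0$. Equation (\ref{xi}) would therefore be false
with the range of dependence in place of $\xi$.
\end{thebibliography}

\end{document}
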